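# Convex clustering of Gaussian noise is exactly solvable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex clustering with $\ell_1$ penalization turns any one-dimensional sample, even pure noise, into a dendrogram. We ask for the law of this dendrogram under Gaussian noise, and we determine it for every sample size. Read from the root, it is a Markov fragmentation with explicit rates. Each split gives an exact $p$-value, and for any mean vector the $p$-values of the homogeneous clusters are independent and uniform. The generating series of the cluster sizes solves the cylindrical Korteweg–de Vries (KdV) equation. The probability of obtaining a single cluster is a normalized cumulant of the Airy point process of random matrix theory. This last identity yields a probabilistic formula for the cumulants of the stochastic heat equation, and log-concavity in the genus for the Witten–Kontsevich $n$-point functions.

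**Keywords.** Convex clustering; regularization path; selective inference; permutohedron; Airy point process.

## 1. Context and objectives

A **regularization path** produces clusters whether or not the data contain any. To interpret it, one needs to know what it does on noise. We study the path $\lambda\mapsto\widehat B(\lambda)$ of the problem

$$
\min_{B\in\mathbb R^n}\ \frac12\sum_i(B_i-x_i)^2+\lambda\sum_{i<j}|B_i-B_j|, \tag{1}
$$

whose clusters are the level sets of $\widehat B(\lambda)$.

Bachoc, Maugis-Rabusseau and Neuvial [3] describe by linear inequalities the data that give a prescribed clustering and order at one fixed $\lambda$. From this they derive a selective test and a path algorithm. They also give a formula for the last knot $\Lambda$, the smallest $\lambda$ with a single cluster. To calibrate $\lambda$, they simulate $\Lambda$ on 10,000 Gaussian samples [3, Section E.1]. This suggests our question: *what is the exact law of $\Lambda$, and of the whole path, for a Gaussian sample?*

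The statistical literature on this path is mostly deterministic or asymptotic. Clusters only merge as $\lambda$ grows [11], and the range of useful values of $\lambda$ is studied in [18]. Radchenko and Mukherjee [17] give a top-down description of the path and prove its convergence to a population version. The path is also the trajectory of a sticky gravitating gas started at rest. That model has been analyzed for uniform or Poisson initial positions [10, 19], where it is related to the additive coalescent.

Post-clustering tests usually compare two selected clusters [3, 9], and [15] is a recent review. A randomized clustering is used in [20] to obtain $p$-values along a dendrogram. In regression, tests at the knots of a path appear in [13], and independent sequential $p$-values are constructed in [8].

Our answer involves random matrices. Let $a_1>a_2>\cdots$ be the Airy point process, the limit of the rescaled largest eigenvalues of a Gaussian Hermitian matrix. For independent $\mathcal N(0,1)$ observations, we prove that for all $n\ge1$ and $\lambda>0$,

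$$
\mathbb P(\Lambda\le\lambda)=2\sqrt{2\pi}\,\lambda\,n^{3/2}e^{-\lambda^2n^3/6}\ \kappa_n\Big(\sum_k e^{(2\lambda^2)^{1/3}a_k}\Big), \tag{2}
$$

where $\kappa_n$ is the $n$-th cumulant. These probabilities in turn determine the law of the entire path.

**Example 1.1.** For $n=2$, the left-hand side of (2) is $\mathbb P(|X_1-X_2|\le2\lambda)=\operatorname{erf}(\lambda)$. This agrees with the variance computed in [16, Equation (2.12)]. For $n=3$, it is the Gaussian measure of a regular hexagon.

Section 2 gives the law of the path and the resulting tests. Section 3 contains the KdV equation, the Airy formula and their consequences. Section 4 discusses the results, and the proofs are in Appendices A to C.

## 2. The law of the regularization path

### 2.1. Setting and notation

We allow weights $w_1,\dots,w_n>0$, and replace (1) by

$$
\min_{B\in\mathbb R^n}\ \frac12\sum_iw_i(B_i-x_i)^2+\lambda\sum_{i<j}w_iw_j|B_i-B_j|. \tag{3}
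$$

The observations $X_i\sim\mathcal N(\mu_i,1/w_i)$ are independent. We write $\phi$ and $\Phi$ for the standard Gaussian density and distribution function. We set $[n]=\{1,\dots,n\}$, $w(A)=\sum_{i\in A}w_i$, $W=w([n])$ and $\bar x_A=\sum_{i\in A}w_ix_i/w(A)$.

For disjoint non-empty sets $A,A'$, let

$$
\ell(A,A')=\frac{\bar x_A-\bar x_{A'}}{w(A\cup A')},\qquad r(A,A')=\sqrt{w(A)\,w(A')\,w(A\cup A')}.
$$

For the data $X$, the variance of $\ell(A,A')$ is $r(A,A')^{-2}$. We call $x$ *generic* if the numbers $\ell(A,A')$ are pairwise distinct. They are distinct linear forms in $x$, so $X$ is almost surely generic.

Let $\Lambda_C=\max_{\emptyset\ne A\subsetneq C}\ell(A,C\setminus A)$, with $\Lambda_C=0$ for a singleton, and let $\Lambda=\Lambda_{[n]}$. For $A\subseteq C$, define

$$
f^\lambda_C(A)=\lambda\,w(A)\,w(C\setminus A)-\sum_{i\in A}w_i(x_i-\bar x_C).
$$

For $\emptyset\ne A\subsetneq C$, this equals $w(A)w(C\setminus A)\,(\lambda-\ell(A,C\setminus A))$. Hence, for $\lambda\ge0$, we have $\Lambda_C\le\lambda$ if and only if $f_C^\lambda\ge0$. In particular, $\Lambda\le\lambda$ means that the centered data lie in $\lambda\Pi_w$, where

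$$
\Pi_w=\Big\{u\in\mathbb R^n:\ \sum_iw_iu_i=0,\ \ \sum_{i\in A}w_iu_i\le w(A)(W-w(A))\text{ for all }A\Big\}
$$

is a weighted permutohedron.

We let $G_w(\lambda)=\mathbb P(\Lambda\le\lambda)$ when $\mu$ is constant. We write $G_C$ for the same function with weights $(w_i)_{i\in C}$, and $G_m$ in the case of $m$ unit weights.

### 2.2. Polyhedral characterization of the path

**Definition 2.1.** A *tree* is a recursive division of $[n]$ into singletons, in which each node $C$ with $|C|\ge2$ is split into an ordered pair $(C^+,C^-)$. Such a node is *internal*, and its *height* is $\ell_C=\ell(C^+,C^-)$. We set $r_C=r(C^+,C^-)$ and denote the parent of $C$ by $C^\uparrow$, with $\ell_{C^\uparrow}=\infty$ for the root. Disjoint nodes are ordered by placing every $C^+$ before $C^-$.

The next proposition recasts the splitting algorithm of [17] in the form that we need.

**Proposition 2.2.** *For generic $x$, there is exactly one tree $T(x)$ such that*

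$$
0<\ell_C<\ell_{C^\uparrow}\quad\text{for every internal node }C. \tag{4}
$$

*Its heights are $\ell_C=\Lambda_C$. For each $\lambda>0$, the clusters of (3), listed by decreasing fitted value, are the maximal nodes $C$ with $\Lambda_C\le\lambda$, in the order of the tree.*

### 2.3. Markov fragmentation

**Theorem 2.3.**

*(i) For any $\mu$ and any tree $T$, the heights have the following density on the event $\{T(X)=T\}$:*

$$
\mathbf 1\{0<h_C<h_{C^\uparrow}\text{ for all }C\}\ \prod_{C\text{ internal}}r_C\,\phi\big(r_C(h_C-\ell_C(\mu))\big).
$$

*Here $\ell_C(\mu)$ is the height evaluated at $x=\mu$.*

*(ii) If $\mu$ is constant, the clustering is a Markov process as $\lambda$ decreases. The clusters evolve independently, and a cluster $C$ splits into the ordered pair $(A,A')$ at rate*

$$
r\,\phi(r\lambda)\,\frac{G_A(\lambda)\,G_{A'}(\lambda)}{G_C(\lambda)},\qquad r=r(A,A').
$$

Thus a cluster of noise retains only one piece of information about its selection, namely the constraint $\Lambda_C\le\lambda$.

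### 2.4. Test procedure and its guarantees

To test whether $\mu$ is constant on an internal node $C$ of $T(X)$, we use

$$
p_C=1-\frac{G_C(\ell_C)}{G_C(\ell_{C^\uparrow})}.
$$

This requires no tuning parameter and no randomization. Note that $p_C\le1-G_C(\ell_C)$, so accounting for selection can only decrease the naive $p$-value. We call an internal node *null* if $\mu$ is constant on it.

**Theorem 2.4.** *Let $\mu$ be arbitrary. Condition on the non-null internal nodes of $T(X)$, with their splits and heights. Then the number of null nodes is determined, and their $p$-values, listed in depth-first order, are independent and uniform on $[0,1]$. In particular, pure noise yields $n-1$ independent uniform $p$-values.*

We can now cut the dendrogram, sharing the level between branches as in [14].

**Corollary 2.5.** *Fix $\alpha\in(0,1)$. Starting from the root, split a node $C$ if $p_C\le1-(1-\alpha)^{w(C)/W}$, and otherwise keep it as a final cluster. For every $\mu$, the probability of splitting a null node is at most $\alpha$.*

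## 3. The exact solution

### 3.1. The KdV equation

Take unit weights and constant $\mu$. Fix $\lambda_0>0$ and real numbers $z_1,z_2,\dots$. For a sample of size $m$ and $\lambda\ge\lambda_0$, set

$$
H_m(\lambda)=\mathbb E\Big[\mathbf 1\{\Lambda\le\lambda\}\prod_{C\text{ cluster at }\lambda_0}z_{|C|}\Big].
$$

Then $H_m(\lambda_0)=z_mG_m(\lambda_0)$, and $H_n(\infty)$ is the generating function of the cluster sizes at $\lambda_0$. Taking $z_j=z$ for all $j$ gives the law of the number of clusters. Taking $z_j=1$ gives $H_m=G_m$.

**Theorem 3.1.** *With $r_{a,m}=\sqrt{a(m-a)m}$, we have*

$$
H_m'(\lambda)=\sum_{a=1}^{m-1}\binom ma\,r_{a,m}\,\phi(\lambda r_{a,m})\,H_a(\lambda)H_{m-a}(\lambda). \tag{5}
$$

*Equivalently, with $\tau=\lambda^2/2$, the formal series $q=\lambda^{-1}\sum_{m\ge1}\frac{\sqrt m}{m!}H_m(\lambda)\,e^{\lambda^2m^3/6}e^{m\xi}$ solves the cylindrical KdV equation*

$$
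\partial_\tau q+\frac q{2\tau}=\frac13\,\partial_\xi^3q+\frac1{\sqrt{2\pi}}\,\partial_\xi(q^2).
$$

### 3.2. The Airy formula

The Airy point process $(a_k)$ is determinantal, with kernel $\mathsf K(u,v)=\int_0^\infty\mathrm{Ai}(u+s)\mathrm{Ai}(v+s)\,ds$. For $y>0$, let $Z(y)=\sum_ke^{ya_k}$. Its mean is $\mathbb EZ(y)=e^{y^3/12}/(2\sqrt\pi\,y^{3/2})$, see [16]. We denote joint cumulants by $\kappa$.

**Theorem 3.2.** *For all weights $w$ and all $\lambda>0$, with $\theta=(2\lambda^2)^{1/3}$,*

$$
G_w(\lambda)=\frac{\kappa\big(Z(\theta w_1),\dots,Z(\theta w_n)\big)}{\mathbb E\,Z(\theta W)}.
$$

Unit weights give (2). The same cumulants describe the complete solution of (1).

**Corollary 3.3.** *Take unit weights and $\mu=0$. On the event that (1) has $K$ clusters, of successive sizes $n_1,\dots,n_K$, the fitted values $b_1>\dots>b_K$ have density*

$$
n!\,e^{-\lambda^2n^3/6}\prod_{k=1}^K\Big[\frac{2\lambda n_k^2}{n_k!}\,\kappa_{n_k}\big(Z(\theta)\big)\,e^{-n_kb_k^2/2}\Big]\exp\Big(-\lambda\sum_{k<l}n_kn_l(b_k-b_l)\Big).
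$$

### 3.3. Calibration of the regularization parameter

The law simulated in [3] is obtained from (5) with $G_1=1$ and $G_m(0)=0$ for $m\ge2$. This is a triangular system with $O(n^2)$ terms. For large $n$, there is a simple approximation.

**Proposition 3.4.** *If $2n(1-\Phi(c_n))\to\gamma\in(0,\infty)$, then $G_n(c_n/n)\to e^{-\gamma}$.*

By (2), this also locates the transition of $\kappa_n(Z(\theta))/\mathbb EZ(n\theta)$ from $0$ to $1$, at $\theta^3\sim4\log n/n^2$.

### 3.4. Two consequences outside clustering

Let $\mathcal Z_t$ be the value at time $t$ and position $0$ of the solution of $\partial_t\mathcal Z=\frac12\partial_x^2\mathcal Z-\mathcal Z\dot{\mathcal W}$. Here $\dot{\mathcal W}$ is space-time white noise, and the initial condition is $\delta_0$.

**Corollary 3.5.** *Let $w$ be the list of cycle lengths of a uniform random permutation of $[m]$. Then*

$$
\kappa_m(\mathcal Z_t)=\frac{m!\,e^{t(m^3-m)/24}}{m^{3/2}\sqrt{2\pi t}}\ \mathbb E\big[G_w(\sqrt t/2)\big].
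$$

*The last factor is a probability, which increases from $1/m$ to $1$ as $t$ goes from $0$ to $\infty$.*

Next, consider the Witten–Kontsevich $n$-point functions

$$
\mathcal F_g(w)=\sum_{d_1+\dots+d_n=3g-3+n}w_1^{d_1}\cdots w_n^{d_n}\int_{\overline{\mathcal M}_{g,n}}\psi_1^{d_1}\cdots\psi_n^{d_n}.
$$

In genus zero $\mathcal F_0(w)=W^{n-3}$, which is a convention when $n\le2$. Let $\|u\|^2=\sum_iw_iu_i^2$.

**Corollary 3.6.** *If $U$ is uniform on $\Pi_w$, then*

$$
\mathcal F_g(w)=\frac{W^{n-3}}{24^g\,g!}\ \mathbb E\big[(W^3-3\|U\|^2)^g\big]. \tag{6}
$$

*Consequently, for all $g,n\ge1$ and all positive $w$,*

$$
1+\frac1{g+n-1}\ \le\ \frac{\mathcal F_g(w)^2}{\mathcal F_{g-1}(w)\,\mathcal F_{g+1}(w)}\ \le\ 1+\frac1g .
$$

As a check, (6) gives $\mathcal F_1(1,1,1)=17/24$ and $\mathcal F_2(1,1)=49/2880$, in agreement with the known intersection numbers.

## 4. Discussion

### 4.1. Overview of the contributions

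We have obtained the finite-sample law of the Gaussian path (Theorem 2.3), and with it the joint law of the null $p$-values over the whole dendrogram (Theorem 2.4). The functions that enter these results are computed in Theorems 3.1 and 3.2. To our knowledge, neither this law nor its link with the Airy process was known.

### 4.2. Relation to known formulas

Theorem 3.2 starts from Okounkov's expression of the Airy cumulants as alternating sums [16], in which he points out many cancellations. We show that what survives is a single probability. Closed forms were known for two and three points, see [16] and, for an expression with Owen's function, [4].

Buryak's formula [6] is another Gaussian integral for $\sum_g\mathcal F_g$. In the form given in [1, Proposition 3.1], its integrand has the shape of Brion's vertex formula for $\Pi_w$, which should offer a second route to (6).

It is known that KdV governs Airy statistics and intersection numbers [7, 16], and (5) is a counterpart of the recursion of Liu and Xu [12]. Theorem 3.1 identifies this equation as the branching equation of a clustering algorithm.

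### 4.3. Scope of the guarantees

We assume independent observations with known variances. Our null hypothesis is that a cluster is homogeneous, which is stronger than the equality of two average means tested in [3]. We make no claim of optimal power. For the $p$-dimensional problem of [3], the results apply column by column. For instance, a standard Gaussian matrix gives a single cluster with probability $G_n(\lambda)^p$.

## Appendix A. Technical lemmas and their proofs

The first lemma is a weighted version of the characterization in [3]. It follows from the usual optimality conditions for submodular penalties [2].

**Lemma A.1.** *Let $(C_1,\dots,C_K)$ be an ordered partition of $[n]$, and let*

$$
b_k=\bar x_{C_k}+\lambda\sum_{l<k}w(C_l)-\lambda\sum_{l>k}w(C_l).
$$

*This partition is the clustering of (3), listed by decreasing fitted value, if and only if $b_1>\dots>b_K$ and $\Lambda_{C_k}\le\lambda$ for all $k$. The fitted values are then the $b_k$.*

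*Proof.* Let $B$ take values $b'_1>\dots>b'_K$ on $C_1,\dots,C_K$. The derivative of the convex criterion at $B$ in the direction $u$ is

$$
\sum_k\Big[\sum_{i\in C_k}w_i\,(b_k'-b_k+\bar x_{C_k}-x_i)\,u_i+\lambda\sum_{i<j\in C_k}w_iw_j|u_i-u_j|\Big].
$$

The point $B$ is optimal if and only if this is non-negative for all $u$. The directions $\pm\mathbf 1_{C_k}$ force $b_k'=b_k$. The $k$-th bracket then equals $\int_{\mathbb R}f^\lambda_{C_k}(\{i\in C_k:u_i>s\})\,ds$. It is non-negative for all $u$ if and only if $f_{C_k}^\lambda\ge0$. ∎

**Lemma A.2.** *Let $C=A\sqcup A'$ and $\ell=\ell(A,A')$. Then $\Lambda_C=\ell$ if and only if $\max(\Lambda_A,\Lambda_{A'})\le\ell$.*

*Proof.* Both conditions imply $\ell\ge0$. We have $\bar x_A-\bar x_C=\ell\,w(A')$ and $\bar x_C-\bar x_{A'}=\ell\,w(A)$. For $S\subseteq A$ and $S'\subseteq A'$, expanding gives

$$
f_C^\ell(S\cup S')=f_A^\ell(S)+f_{A'}^\ell(S')+2\ell\,w(S')\,w(A\setminus S).
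$$

So $f_A^\ell\ge0$ and $f_{A'}^\ell\ge0$ imply $f_C^\ell\ge0$. For the converse, take $S'=\emptyset$, and then $S=A$. Finally, $\Lambda_C\ge\ell$ always holds. ∎

The next identity is of Brianchon–Gram type. Its proof is the standard closure argument for Möbius functions.

**Lemma A.3.** *Let $f$ be a submodular function on the subsets of $[n]$, and let $\mathcal V=\{A:f(A)<0\}$. Summing over all chains of $\mathcal V$, including the empty one,*

$$
\sum_{A_1\subsetneq\dots\subsetneq A_j\text{ in }\mathcal V}(-1)^j=\mathbf 1\{\mathcal V=\emptyset\}.
$$

*Proof.* Assume $\mathcal V\ne\emptyset$. All the sets summed over below belong to $\mathcal V$. Let $\nu(A)$ be the contribution of the chains with largest element $A$. Removing this element gives $\nu(A)=-1-\sum_{A'\subsetneq A}\nu(A')$, that is, $\sum_{A'\subseteq A}\nu(A')=-1$.

Let $M$ minimize $f$. For $A\in\mathcal V$, submodularity gives

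$$
f(A\cup M)\le f(A)+f(M)-f(A\cap M)\le f(A),
$$

so $A\cup M\in\mathcal V$. For $D\in\mathcal V$ containing $M$, let $\rho(D)=\sum_{A:\,A\cup M=D}\nu(A)$. Then

$$
\sum_{M\subseteq D'\subseteq D}\rho(D')=\sum_{A\subseteq D}\nu(A)=-1.
$$

By induction, $\rho(M)=-1$ and $\rho(D)=0$ for $D\ne M$. The required sum is $1+\sum_D\rho(D)=0$. ∎

**Lemma A.4.** *If $0=t_0<\dots<t_k=W$ and $y_j=t_j-t_{j-1}$, then*

$$
\sum_jy_j(W-t_{j-1}-t_j)^2=\frac13\Big(W^3-\sum_jy_j^3\Big).
$$

*Proof.* The integral of $(W-2t)^2$ over $[t_{j-1},t_j]$ is $y_j(W-t_{j-1}-t_j)^2+y_j^3/3$. Its integral over $[0,W]$ is $W^3/3$. ∎

## Appendix B. Proofs for Section 2

**Proof of Proposition 2.2.** Build a tree by splitting each set $C$ at the maximizer in the definition of $\Lambda_C$. Lemma A.2 and genericity give (4). Conversely, if a tree satisfies (4), then Lemma A.2 and induction from the leaves give $\ell_C=\Lambda_C$ at each internal node. Each split is therefore the unique maximizer.

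Let $C_1,\dots,C_K$ be the maximal nodes with $\Lambda_C\le\lambda$. By Lemma A.1, it remains to show that $b_k>b_{k+1}$. For a node $D$, let

$$
\beta_D=\bar x_D+\lambda\,w(\text{leaves before }D)-\lambda\,w(\text{leaves after }D).
$$

Then $\beta_{C_k}=b_k$, and for internal $D$,

$$
\beta_{D^+}-\beta_D=w(D^-)(\ell_D-\lambda),\qquad\beta_D-\beta_{D^-}=w(D^+)(\ell_D-\lambda).
$$

Let $C$ be the smallest node containing $C_k\cup C_{k+1}$, so that $\ell_C>\lambda$. One reaches $C_k$ from $C^+$ by repeatedly passing from a node $D$ to $D^-$, with $\ell_D<\ell_C$ at each step. Hence

$$
b_k\ge\beta_{C^+}-\big(w(C^+)-w(C_k)\big)(\ell_C-\lambda).
$$

Symmetrically, $b_{k+1}\le\beta_{C^-}+\big(w(C^-)-w(C_{k+1})\big)(\ell_C-\lambda)$. Since $\beta_{C^+}-\beta_{C^-}=w(C)(\ell_C-\lambda)$, we obtain

$$
b_k-b_{k+1}\ge w(C_k\cup C_{k+1})(\ell_C-\lambda)>0.\qquad∎
$$

A *partial tree* is defined like a tree, except that the division may stop at larger sets. We call its leaves *terminal sets*.

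**Lemma B.1.** *Fix a partial tree $\mathcal S$. For each terminal set $D$, let $R_D=(X_i-\bar X_D)_{i\in D}$.*

*(a) The vectors $R_D$ are independent of each other and of the heights of $\mathcal S$.*

*(b) Almost surely, $T(X)$ extends $\mathcal S$ if and only if the heights of $\mathcal S$ satisfy (4) and $\Lambda_D\le\ell_{D^\uparrow}$ for each terminal $D$. In that case the subtree at $D$ is the tree of the subsample $(X_i)_{i\in D}$. This subtree and its heights depend only on $R_D$.*

*Proof.* The heights of $\mathcal S$ are functions of the means $\bar X_D$. Also $\operatorname{Cov}(X_i-\bar X_D,\bar X_D)=0$ for $i\in D$, which gives (a). For (b), graft the tree of each subsample onto its terminal set, and use the uniqueness in Proposition 2.2. ∎

**Proof of Theorem 2.3.** (i) Fix $T$, and consider two of its internal nodes. Either they are disjoint, or one is contained in a child of the other. In both cases their heights are uncorrelated, by Lemma B.1(a). The heights are thus independent Gaussian variables, with means $\ell_C(\mu)$ and variances $r_C^{-2}$. Almost surely, the event $\{T(X)=T\}$ is (4).

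(ii) The clusterings on $[\lambda,\infty)$ are encoded by a partial tree $\mathcal S$ and its heights. A given $\mathcal S$ occurs if and only if its heights satisfy (4) and exceed $\lambda$, and $\Lambda_D\le\lambda$ for each terminal $D$. By Lemma B.1, given this information the subtrees are independent. Each is distributed as the tree of a subsample conditioned on $\Lambda_D\le\lambda$. This is the Markov property.

Now apply Lemma B.1 to a subsample $C$ and a single split. With $r=r(A,A')$, we get

$$
\mathbb P\big(\text{the first split is }(A,A'),\ \Lambda_C\in dh\big)=r\,\phi(rh)\,G_A(h)\,G_{A'}(h)\,dh. \tag{7}
$$

Dividing by $G_C(\lambda)$ and taking $h=\lambda$ gives the rate. ∎

**Proof of Theorem 2.4.** Ancestors of non-null internal nodes are non-null. These nodes and their children therefore form a partial tree $\mathcal S_0$, reduced to the root if $\mu$ is constant. The mean $\mu$ is constant on each terminal set $D$. Such a set contains exactly $|D|-1$ null nodes, so the number of null nodes is determined by $\mathcal S_0$.

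Obtain $\mathcal S_{j+1}$ from $\mathcal S_j$ by revealing the split of its first non-singleton terminal set $C$. This visits the null nodes in depth-first order. For each possible value $\mathcal S$ of $\mathcal S_j$, the event $\{\mathcal S_j=\mathcal S\}$ is the event that $T(X)$ extends $\mathcal S$.

By Lemma B.1, given $\mathcal S_j$ and its heights, $\Lambda_C$ has the continuous distribution function $G_C(\cdot)/G_C(\ell_{C^\uparrow})$ on $[0,\ell_{C^\uparrow}]$. So $p_C$ is conditionally uniform. The earlier $p$-values are functions of the conditioning variables, and the result follows by induction. ∎

**Proof of Corollary 2.5.** A null node can be split only if a non-singleton terminal set $D$ of $\mathcal S_0$ is rejected. These sets are disjoint, and their positions in the depth-first list are determined by $\mathcal S_0$. By Theorem 2.4, the conditional probability that none of their $p$-values falls below its threshold is $\prod_D(1-\alpha)^{w(D)/W}\ge1-\alpha$. ∎

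## Appendix C. Proofs for Section 3

**Proof of Theorem 3.1.** Suppose that the root splits into $(A,A')$ at a height $h>\lambda_0$. The clusters at $\lambda_0$ are then those of the two subsamples. By Lemma B.1, as in (7),

$$
H_m(\lambda)-H_m(\lambda_0)=\sum_{a=1}^{m-1}\binom ma\int_{\lambda_0}^\lambda r_{a,m}\,\phi(hr_{a,m})\,H_a(h)H_{m-a}(h)\,dh .
$$

This gives (5). Let $v_m=\frac{\sqrt m}{m!}H_me^{\lambda^2m^3/6}$. Since $3r_{a,m}^2=m^3-a^3-(m-a)^3$, Equation (5) becomes

$$
v_m'=\frac{\lambda m^3}3\,v_m+\frac m{\sqrt{2\pi}}\sum_{a=1}^{m-1}v_av_{m-a}.
$$

Hence $V=\sum_mv_me^{m\xi}$ solves $\partial_\lambda V=\frac\lambda3\partial_\xi^3V+\frac1{\sqrt{2\pi}}\partial_\xi(V^2)$. Substitute $V=\lambda q$ and $\tau=\lambda^2/2$. ∎

**Proof of Theorem 3.2.** Multiplying the weights by $c$ multiplies $\Lambda$ by $c^{-3/2}$ in law. Thus $G_w(\lambda)=G_{\theta w}(1/\sqrt2)$, and we may assume that $\lambda=1/\sqrt2$, $\theta=1$ and $\mu=0$.

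*Step 1: Okounkov's expansion.* We use the cumulant expansion of a determinantal process, with the cyclic integrals evaluated in [16, Sections 2.4 and 2.5]. It reads

$$
\kappa\big(Z(w_1),\dots,Z(w_n)\big)=\sum_{k=1}^n\frac{(-1)^{k-1}}k\sum_{(D_1,\dots,D_k)}\mathcal E\big(w(D_1),\dots,w(D_k)\big). \tag{8}
$$

The inner sum is over ordered partitions of $[n]$ into $k$ blocks. With $s_0=s_k$,

$$
\mathcal E(y_1,\dots,y_k)=\int_{\mathbb R_+^k}\prod_{j=1}^k\frac1{\sqrt{4\pi y_j}}\exp\Big(\frac{y_j^3}{12}-\frac{(s_{j-1}+s_j)y_j}2-\frac{(s_j-s_{j-1})^2}{4y_j}\Big)\,ds .
$$

Cut $\mathbb R_+^k$ into $k$ regions according to which $s_j$ is smallest. Rotating the blocks permutes these regions. In (8), we may therefore drop the factor $1/k$ and integrate only over the region where $s_0$ is smallest.

*Step 2: each term is a probability.* Fix an ordered partition. Let $y_j=w(D_j)$, $A_j=D_1\cup\dots\cup D_j$ and $t_j=w(A_j)$. Write $s_j=s_0+\sigma_j$, so that $\sigma_0=\sigma_k=0$ and the other $\sigma_j$ are positive. Integrating $e^{-s_0W}$ over $s_0>0$ gives a factor $1/W$.

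Set $\eta_j=\sigma_j+t_j(W-t_j)$. Then

$$
\eta_j-\eta_{j-1}=\sigma_j-\sigma_{j-1}+y_j(W-t_{j-1}-t_j).
$$

Summation by parts gives $\sum_j(\sigma_j-\sigma_{j-1})(W-t_{j-1}-t_j)=\sum_j(\sigma_{j-1}+\sigma_j)y_j$. Together with Lemma A.4, this shows that the remaining exponent is

$$
\sum_j\Big(\frac{y_j^3}{12}-\frac{(\sigma_{j-1}+\sigma_j)y_j}2-\frac{(\sigma_j-\sigma_{j-1})^2}{4y_j}\Big)=\frac{W^3}{12}-\sum_j\frac{(\eta_j-\eta_{j-1})^2}{4y_j}.
$$

The product $\prod_j(4\pi y_j)^{-1/2}e^{-(\eta_j-\eta_{j-1})^2/(4y_j)}$ equals $(4\pi W)^{-1/2}$ times a probability density in $(\eta_1,\dots,\eta_{k-1})$. This density is that of $\sqrt2$ times a standard Brownian bridge of length $W$, at the times $t_j$.

The variables $w_iX_i$ are independent and $\mathcal N(0,w_i)$. Hence the sums $\sum_{i\in A_j}w_i(X_i-\bar X_{[n]})$ have the law of that standard bridge at the times $t_j$. With $f=f_{[n]}^{1/\sqrt2}$, the constraint $\eta_j>t_j(W-t_j)$ becomes $f(A_j)<0$. The restricted integral is therefore

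$$
\frac{e^{W^3/12}}{2\sqrt\pi\,W^{3/2}}\ \mathbb P\big(f(A_1)<0,\dots,f(A_{k-1})<0\big).
$$

*Step 3: cancellation.* The prefactor above is $\mathbb EZ(W)$. Ordered partitions into $k$ blocks correspond to chains of $k-1$ non-empty proper subsets, and $f(\emptyset)=f([n])=0$. So

$$
\frac{\kappa(Z(w_1),\dots,Z(w_n))}{\mathbb EZ(W)}=\mathbb E\sum_{A_1\subsetneq\dots\subsetneq A_j\text{ in }\{f<0\}}(-1)^j .
$$

The function $f$ is a concave function of $w(A)$ plus an additive function, so it is submodular. By Lemma A.3, the right-hand side is $\mathbb P(f\ge0)=G_w(1/\sqrt2)$. ∎

**Proof of Corollary 3.3.** There are $n!/\prod_kn_k!$ ordered partitions with the given sizes. Let $t_k=n_1+\dots+n_k$. By Lemma A.1 and the independence of means and residuals, each partition contributes

$$
\prod_kG_{n_k}(\lambda)\sqrt{\frac{n_k}{2\pi}}\,\exp\Big(-\frac{n_k}2\big(b_k+\lambda(n-t_{k-1}-t_k)\big)^2\Big).
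$$

By Lemma A.4, the total exponent is

$$
-\frac12\sum_kn_kb_k^2-\lambda\sum_{k<l}n_kn_l(b_k-b_l)-\frac{\lambda^2}6\Big(n^3-\sum_kn_k^3\Big).
$$

It remains to insert (2) for each $G_{n_k}$. ∎

**Proof of Proposition 3.4.** Take $\mu=0$, and write $\bar X=\bar X_{[n]}$. We have

$$
n\Lambda=\max_{1\le|A|\le n/2}\frac n{n-|A|}\,|\bar X_A-\bar X| .
$$

Let $M=\max_i|X_i-\bar X|$, so that $M/\sqrt{2\log n}\to1$ in probability. Singletons give $n\Lambda\ge M$. Sets with $|A|\le n/\log^2n$ contribute at most $M/(1-\log^{-2}n)$. For larger sets, Jensen's inequality gives, uniformly in $A$,

$$
|\bar X_A-\bar X|^8\le\frac1{|A|}\sum_{i=1}^n|X_i-\bar X|^8=O_P(\log^2n).
$$

These sets thus contribute $o_P(M)$. Hence $n\Lambda=\max_i|X_i|+o_P((\log n)^{-1/2})$. Finally, $(2\Phi(c_n+\varepsilon_n)-1)^n\to e^{-\gamma}$ whenever $\varepsilon_n\sqrt{\log n}\to0$. ∎

**Proof of Corollary 3.5.** Let $\theta^3=t/2$, which corresponds to $\lambda=\sqrt t/2$. Borodin and Gorin [21, Theorem 2.2] prove that

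$$
\mathbb E\,(e^{t/24}\mathcal Z_t)^k/k!=\mathbb E\,\mathsf h_k(e^{\theta a_1},e^{\theta a_2},\dots),
$$

where $\mathsf h_k$ is the complete homogeneous symmetric function. As formal series in $z$, we therefore have

$$
\mathbb E\exp(ze^{t/24}\mathcal Z_t)=\mathbb E\exp\Big(\sum_{j\ge1}z^jZ(j\theta)/j\Big).
$$

Taking logarithms and extracting the coefficient of $z^m$ gives

$$
\frac{e^{mt/24}\kappa_m(\mathcal Z_t)}{m!}=\sum_{n\ge1}\ \sum_{j_1+\dots+j_n=m}\frac{\kappa\big(Z(j_1\theta),\dots,Z(j_n\theta)\big)}{n!\,j_1\cdots j_n}.
$$

By Cauchy's formula, the coefficients $1/(n!\,j_1\cdots j_n)$ add up to the probability of each cycle type. Now apply Theorem 3.2, with $\mathbb EZ(m\theta)=e^{tm^3/24}/(m^{3/2}\sqrt{2\pi t})$. The limit $1/m$ is the probability that the permutation has a single cycle. ∎

**Proof of Corollary 3.6.** In view of (8), Theorem 1 of [16] states that

$$
\sum_g\mathcal F_g(w)=(2\pi)^{n/2}\prod_iw_i^{-1/2}\ \kappa\big(Z(2^{-1/3}w_1),\dots,Z(2^{-1/3}w_n)\big).
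$$

For constant $\mu$, the centered data are standard Gaussian on the hyperplane $\sum_iw_iu_i=0$ equipped with the norm $\|\cdot\|$. Let $du$ be the corresponding volume. Theorem 3.2 at $\lambda=1/2$ gives

$$
\sum_g\mathcal F_g(w)=\frac{2^{1-n}}{W^{3/2}\prod_i\sqrt{w_i}}\int_{\Pi_w}e^{Q(u)/24}\,du,\qquad Q(u)=W^3-3\|u\|^2 .
$$

Replacing $w$ by $cw$ dilates $\Pi_w$ by $c$. It multiplies $Q$ by $c^3$ and the volume by $c^{3(n-1)/2}$. The term in $Q^g$ is thus homogeneous of degree $3g-3+n$, so it equals $\mathcal F_g(w)$. Dividing by the term $\mathcal F_0(w)=W^{n-3}$ proves (6).

We next show that $Q>0$ on $\Pi_w$. Let $u\in\Pi_w$, relabeled so that $u_1\ge\dots\ge u_n$, and let $t_j=w_1+\dots+w_j$. Two summations by parts give

$$
\|u\|^2=\sum_{j<n}(u_j-u_{j+1})\sum_{i\le j}w_iu_i\le\sum_{j<n}(u_j-u_{j+1})\,t_j(W-t_j)=\sum_jw_ju_j(W-t_{j-1}-t_j).
$$

By the Cauchy–Schwarz inequality and Lemma A.4, $3\|u\|^2\le W^3-\sum_jw_j^3$. So $Q$ is positive, and it is also concave.

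Let $M_g=\mathbb E\,Q(U)^g$. The ratio in the statement equals $\frac{g+1}g\,M_g^2/(M_{g-1}M_{g+1})$, and the Cauchy–Schwarz inequality gives the upper bound.

For the lower bound we use Borell's theorem [5]: if $Q$ is positive and concave on a $d$-dimensional convex body, then $g\mapsto(g+1)\cdots(g+d)\int Q^g$ is log-concave on $[0,\infty)$. With $d=n-1$, this gives

$$
\frac{M_g^2}{M_{g-1}M_{g+1}}\ge\frac{g\,(g+n)}{(g+1)(g+n-1)},
$$

which is the lower bound. The case $n=1$ is an equality. ∎
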